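# All Proximal Steps for the Price of One: Complexity Separation for Composite Saddle Point Problems in Finite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods with complexity separation reduce the problem $\min_x\max_y p(x)+R(x,y)-q(y)$ to a long sequence of proximal steps. For a monotone operator on $\mathbb R^d$, computing $T$ such steps accurately can require $\Omega(dT)$ evaluations. We show that $\tilde{\mathcal O}(d)$ evaluations *in total* suffice to replace them. An online procedure returns answers that may be individually wrong, but that satisfy in aggregate the monotonicity inequality on which convergence proofs rest.

As a consequence, the strongly convex-strongly concave problem on $\mathbb R^{d_x}\times\mathbb R^{d_y}$ can be solved with
$$\min\Big\{d_x,\sqrt{\tfrac{L_p}{\mu_x}}\Big\},\qquad \min\Big\{d_y,\sqrt{\tfrac{L_q}{\mu_y}}\Big\},\qquad \min\Big\{d_x+d_y,\tfrac{L_R}{\sqrt{\mu_x\mu_y}}\Big\}$$
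computations of $\nabla p$, $\nabla q$ and $\nabla R$ simultaneously, up to one logarithmic factor. Up to that factor, no deterministic method improves the first two bounds in any dimensions, or the third when $d_x\asymp d_y$. The dimension-dependent bounds need no smoothness.

## 1 Introduction

We study the composite saddle point problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\; p(x)+R(x,y)-q(y),\tag{1}$$
where $p$ and $q$ are convex, and $R$ is $\mu_x$-strongly convex and $\mu_y$-strongly concave. The three functions have smoothness constants $L_p,L_q,L_R$ and separate gradient oracles. We count the calls to each oracle separately.

### 1.1 Dimension and Separation of Complexities

Put
$$k_p=\sqrt{L_p/\mu_x},\quad k_q=\sqrt{L_q/\mu_y},\quad k_R=L_R/\sqrt{\mu_x\mu_y},\qquad d_p=d_x,\quad d_q=d_y,\quad d_R=d_x+d_y .$$
Borodich et al. (2023) sought a method in which each oracle pays only for the difficulty of its own term. The counts $\tilde{\mathcal O}(k_p),\tilde{\mathcal O}(k_q),\tilde{\mathcal O}(k_R)$ were later attained by Kovalev & Borodich (2024) for bilinear coupling, and by Podlipnova et al. (2026) in general.

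These counts are optimal when the dimension is large enough. However, a cutting-plane method handles term $i$ alone with $\tilde{\mathcal O}(d_i)$ calls, however badly it is conditioned. Its own difficulty is thus at most $\min\{d_i,k_i\}$, and different terms may attain this minimum on different sides.

Suppose that $k_p,k_q\ll d_R\ll k_R$. Cutting planes applied to the whole problem call $\nabla p$ and $\nabla q$ about $d_R$ times. Cutting planes placed inside an accelerated loop call $\nabla R$ about $d_R(k_p+k_q)$ times. The question is whether one of these losses is necessary.

### 1.2 On the Importance of Inexpensive Proximal Steps

**Ill-conditioned and nonsmooth terms.** Separation matters most when one term is much worse conditioned than the others. Penalties and small regularization parameters make $k_R$ large, and a nonsmooth coupling makes it infinite. They do not increase the dimension.

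**Federated learning.** In the personalized problem discussed by Borodich et al. (2023), $\nabla p$ and $\nabla q$ are communication rounds and $\nabla R$ is local work. Each node solves a new proximal subproblem after every round, so its work grows with the number of rounds. We remove this growth.

### 1.3 Main Contributions

- Algorithm 1 answers any adaptive sequence of proximal requests for black-box monotone operators. A single inequality controls both its error and its number of oracle calls (Theorem 1). It can replace exact proximal steps in a splitting method at a total cost of $\tilde{\mathcal O}(d)$ calls (Corollary 1).
- Algorithm 2 solves (1) with $\tilde{\mathcal O}(\min\{d_i,k_i\})$ calls to oracle $i$, for all three $i$ at once (Theorem 3). Theorem 4 gives the lower bounds.

| Method | $\nabla p$ | $\nabla q$ | $\nabla R$ |
|---|---|---|---|
| Borodich et al. (2023), as stated | $k_p+k_q$ | $k_p+k_q$ | $k_p+k_q+k_R$ |
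| Their outer loop, cutting planes inside | $k_p+k_q$ | $k_p+k_q$ | $d_R(k_p+k_q)$ |
| Cutting planes (Nemirovski et al., 2010) | $d_R$ | $d_R$ | $d_R$ |
| Podlipnova et al. (2026) | $k_p$ | $k_q$ | $k_R$ |
| **Theorem 3** | $\min\{d_x,k_p\}$ | $\min\{d_y,k_q\}$ | $\min\{d_R,k_R\}$ |
| Lower bound (Theorem 4) | $\min\{d_x,k_p\}$ | $\min\{d_y,k_q\}$ | $\min\{d_x,d_y,k_R\}$ |

Table 1: Oracle calls for problem (1), without constants and logarithms.

## 2 Notation and Assumptions

Norms are Euclidean, $B(\rho)$ is the closed ball of radius $\rho$ about the origin, and $\log$ is the natural logarithm. We write $\mathrm D_f(u,u')=f(u)-f(u')-\langle\nabla f(u'),u-u'\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A possibly set-valued operator $F$ is monotone if $\langle w-w',u-u'\rangle\ge0$ whenever $w\in F(u)$ and $w'\in F(u')$.

**Assumption 1.** *The functions $p$ and $q$ are convex and smooth, with constants $L_p\ge\mu_x$ and $L_q\ge\mu_y$.*

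**Assumption 2.** *The function $R$ is $L_R$-smooth, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$.*

In particular $L_R\ge\max\{\mu_x,\mu_y\}$, and all $k_i\ge1$. Exchanging the players if necessary, we assume $\mu_x\le\mu_y$. Methods start at the origin, and $(x^*,y^*)$ is the saddle point.

**Definition 1.** *For $\varepsilon\in(0,1)$, a point $(x,y)$ is an $\varepsilon$-solution if*
$$\mu_x\|x-x^*\|^2+\mu_y\|y-y^*\|^2\le\varepsilon\big(\mu_x\|x^*\|^2+\mu_y\|y^*\|^2\big).$$

**Normalization.** From now on $z=(x,y)$ denotes the rescaled variable $(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y)$. Then $p$ is $k_p^2$-smooth, $q$ is $k_q^2$-smooth, and $R=\frac12\|x\|^2+r(x,y)-\frac12\|y\|^2$ with $r$ convex-concave.

One call to each oracle at the origin lets us remove the linear parts of $p,q,r$ and collect them in a known vector $b$. The monotone operators
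$$F_p=\nabla p,\qquad F_q=\nabla q,\qquad F_R=(\nabla_xr,-\nabla_yr)$$
then vanish at $0$. With $\mathbf E_pz=x$, $\mathbf E_qz=y$ and $\mathbf E_Rz=z$, the optimality condition reads
$$z^*+\sum_{i\in\{p,q,R\}}\mathbf E_i^\top w_i^*=b,\qquad w_i^*=F_i(\mathbf E_iz^*).\tag{2}$$
Each $F_i$ is $\Lambda$-Lipschitz, where $\Lambda=\max\{k_p^2,k_q^2,2L_R/\mu_x\}$.

## 3 Near-Optimal Algorithm

### 3.1 Idea

A proximal step for $F$ at a point $c$ asks for $u+w=c$ with $w\in F(u)$. One might hope to make many such steps cheap by reusing cuts. In general this fails if every step has to be accurate.

**Proposition 1.** *Let $d\ge2$ and $T\ge1$. There are $T$ points in $\mathbb R^d$ and a family of $(T+1)$-Lipschitz convex functions $f$ with the following property. Any deterministic method that computes $\operatorname{prox}_f$ at all these points to accuracy $1/(3\sqrt d)$ makes at least $T(d-1)/2$ calls to a value and subgradient oracle in the worst case.*

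Convergence proofs usually need much less than accuracy. They use the relations $w^t\in F(u^t)$ only through
$$\sum_t a_t\langle w^t-w^*,u^t-u^*\rangle\ge0,\tag{3}$$
where $(u^*,w^*)$ is the unknown solution pair and $a_t>0$ are weights. We enforce (3) directly, up to a small error.

For $\theta=(\xi,\omega,s)\in\mathbb R^{2d+1}$, put $e(\theta)=s-\langle\xi,\omega\rangle$ and
$$\ell_{u,w}(\theta)=s-\langle w,\xi\rangle-\langle u,\omega\rangle+\langle u,w\rangle=e(\theta)+\langle w-\omega,u-\xi\rangle .\tag{4}$$
This function is affine in $\theta$. At $\theta^*=(u^*,w^*,\langle u^*,w^*\rangle)$ it equals $\langle w-w^*,u-u^*\rangle$. So (3) is a sum of affine functions evaluated at an unknown point.

We maintain a log-concave distribution of candidates for $\theta^*$. Let $\theta=(\xi,\omega,s)$ be its centre. There are two cases.

- If $e(\theta)\le0$, one oracle call $g\in F(\xi)$ gives the valid cut $\ell_{\xi,g}\ge0$. Since $\ell_{\xi,g}(\theta)=e(\theta)$, the cut removes a constant fraction of the mass.
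- If $e(\theta)>0$, the answer $w=\omega$ satisfies $\ell_{u,w}(\theta)>0$ for every $u$. It helps (3) on average over the candidates, and it needs no oracle call.

Both operations decrease the same potential.

### 3.2 Complexity of the Auxiliary Subproblems

We treat several operators at once. Let $F_i$ be monotone on $\mathbb R^{d_i}$ for $i=1,\dots,n$. Fix $D,G>0$, and suppose that at each $u\in B(2D)$ oracle $i$ returns an element of $F_i(u)$ of norm at most $G$. Fix also *prices* $\pi_i>0$.

Vectors $u,w,c$ have one block per operator. A *request* is a triple $(a,c,\mathbf Q)$ with $a>0$ and $\mathbf Q$ positive semidefinite. An *answer* is any pair with $u=c-\mathbf Qw$. An exact proximal step would also satisfy $w_i\in F_i(u_i)$ for all $i$.

A *reference pair* is any $(u^*,w^*)$ with $w_i^*\in F_i(u_i^*)$, $\|u_i^*\|\le D$ and $\|w_i^*\|\le G$ for all $i$.

---

**Algorithm 1**

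**State, kept between requests:** convex bodies $C_i\subset\mathbb R^{2d_i+1}$ and affine functions $\psi_i$. Initially $\psi_i=0$ and $C_i=C_i^0:=B(2D)\times B(2G)\times[-GD,5GD]$.

Let $\nu_i$ be the probability measure on $C_i$ with density proportional to $\exp(-\psi_i/\pi_i)$. Denote its mean by $\bar\theta_i$ and its covariance by $\Sigma_i$.

**On request** $(a,c,\mathbf Q)$, set $\rho=a$, $\bar w=0$ and $u(w)=c-\mathbf Qw$. While $\rho>0$, make the following pass.

1. Choose ellipsoids $\mathcal E_i$ with $\ \bar\theta_i+\Sigma_i^{1/2}B(\frac1{20})\subset\mathcal E_i\subset\bar\theta_i+\Sigma_i^{1/2}B(\frac1{10})$.
2. Find a saddle point $(\hat\theta,w)$, with $\hat\theta_i=(\hat\xi_i,\hat\omega_i,\hat s_i)$, of
$$\min_{\theta\in\prod_i\mathcal E_i}\ \max_{w\in\prod_iB(2G)}\ \sum_i\ell_{u_i(w),w_i}(\theta_i).\tag{5}$$
3. **Cut.** If $e(\hat\theta_i)\le0$ for some $i$, choose one such $i$, query $g\in F_i(\hat\xi_i)$, and set $C_i\leftarrow C_i\cap\{\ell_{\hat\xi_i,g}\ge0\}$.
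4. **Tilt.** Otherwise put $\ell_i=\ell_{u_i(w),w_i}$ and
$$\beta=\min\Big\{\rho,\ \min_i\frac{\pi_i}{400\,(\max_{\mathcal E_i}\ell_i-\min_{\mathcal E_i}\ell_i)}\Big\}.$$
Set $\psi_i\leftarrow\psi_i+\beta\ell_i$ for all $i$, then $\bar w\leftarrow\bar w+(\beta/a)w$ and $\rho\leftarrow\rho-\beta$.

**Answer:** $(u(\bar w),\bar w)$.

---

The payoff in (5) is affine in $\theta$ and concave in $w$, and both sets are convex and compact. Hence a saddle point exists.

**Theorem 1.** *Algorithm 1 answers every request in finitely many passes. Consider any $T$ adaptively chosen requests, with weights $a_t$ and answers $(u^t,w^t)$. Let $A=\sum_ta_t$, let $N_i$ be the total number of calls to $F_i$, and let $T+J$ be the total number of tilts. Then, for every reference pair,*
$$\frac14\sum_i\pi_iN_i+\frac{\min_i\pi_i}{3200}\,J\ \le\ \sum_{t=1}^Ta_t\langle w^t-w^*,u^t-u^*\rangle+\Gamma(A),\tag{6}$$
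*where*
$$\Gamma(A)=\sum_i\pi_id_i\Big(9+3\log\Big(1+\frac{AGD}{\pi_id_i}\Big)\Big).$$

The proof is in Appendix A.1. The left side of (6) is nonnegative, so (3) holds up to $\Gamma(A)$. Conversely, a convergence proof bounds the sum in (3) from above, and then (6) bounds the number of calls.

**Corollary 1.** *Suppose a method sends requests of total weight at most $A$ to one operator on $\mathbb R^d$. Suppose that, for some reference pair and for arbitrary answers, its error $\mathrm{Err}\ge0$ satisfies*
$$\mathrm{Err}+\sum_ta_t\langle w^t-w^*,u^t-u^*\rangle\le V_0,$$
*where $V_0>0$. Exact proximal steps would thus give $\mathrm{Err}\le V_0$. Put $\mathcal L=24+6\log(1+AGD/V_0)$. Then Algorithm 1 with price $V_0/(d\mathcal L)$ gives $\mathrm{Err}\le2V_0$ and makes at most $8d\mathcal L$ oracle calls in total.*

*Proof.* We have $\Gamma(A)\le\frac{V_0}{\mathcal L}\big(\frac{\mathcal L}2-3+3\log\mathcal L\big)\le V_0$. Add the hypothesis to (6). ∎

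For example, consider Douglas–Rachford splitting for $0\in F(u)+H(u)$, where $H$ is maximal and $\mu$-strongly monotone. It sends the request $(1,c^t,\mathbf I)$, then sets $v^t=(\mathbf I+H)^{-1}(u^t-w^t)$ and $c^{t+1}=v^t+w^t$.

Let $(u^*,w^*)$ be a reference pair with $-w^*\in H(u^*)$. Put $c^*=u^*+w^*$ and $h^t=u^t-w^t-v^t\in H(v^t)$. Expanding squares gives
$$\|c^t-c^*\|^2-\|c^{t+1}-c^*\|^2=2\langle w^t-w^*,u^t-u^*\rangle+2\langle h^t+w^*,v^t-u^*\rangle+\|u^t-v^t\|^2 .$$
So the corollary applies with $\mathrm{Err}=\mu\sum_t\|v^t-u^*\|^2$ and any positive $V_0\ge\frac12\|c^1-c^*\|^2$.

### 3.3 Convergence of Algorithm 2

Partition $\{p,q,R\}$ into two sets $\mathcal I$ and $\mathcal J$. Terms in $\mathcal I$ are passed to Algorithm 1. Each term in $\mathcal J$ is replaced by an affine model, refreshed at its own rate.

For $j\in\mathcal J$, let $K_j$ be the least power of two with $K_j\ge32k_j$. Let $K=\max_jK_j$, or $K=1$ if $\mathcal J$ is empty. Term $j$ groups the iterations into consecutive *blocks* of length $K/K_j$, and uses
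$$\tau=\tau_j=1-2^{-1/K_j}\le\frac1{32k_j}.$$
During a block, its model $m_j(u)=g_j+h_j(u-u_c)$ is fixed. At the end of the block it forms $\hat u$, the $a_t$-weighted average of $\mathbf E_jz^t$ over that block. Each term has its own state variables, initially zero. A superscript $+$ marks their values in the next block.

**Composite terms** ($j=p,q$). The state is $(u_c,u_f)$, and
$$h_j=k_j^2\tau,\qquad g_j=F_j\big((1-\tau)u_f+\tau u_c\big),\qquad u_c^+=\hat u,\qquad u_f^+=(1-\tau)u_f+\tau\hat u.\tag{7}$$

**Coupling** ($j=R$). The state is $u_c$ together with $\zeta=(x_f,v_f)$. Put $\alpha=\sqrt{\mu_x/\mu_y}$ and
$$\Phi(x,y)=\Big(\nabla_xr(x',y),\ \frac{-\nabla_yr(x',y)-(1-\alpha)v_f}{\alpha}\Big),\qquad x'=(1-\alpha)x_f+\alpha x .$$
Writing $\hat u=(\hat x,\hat y)$ and $\Phi(\hat u)=(\hat g,\hat v)$, set
$$h_R=4k_R,\qquad g_R=\Phi(u_c),\qquad u_c^+=\hat u-\frac{\Phi(\hat u)-\Phi(u_c)}{h_R},\qquad \zeta^+=(1-\tau)\zeta+\tau(\hat x,\hat v).\tag{8}$$

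---

**Algorithm 2**

**Parameters:** $D,G>0$ and an integer $S\ge1$.

Let $\mathbf E$ stack the matrices $\mathbf E_i$ for $i\in\mathcal I$, and put $\mathbf P=\mathbf I+\sum_{j\in\mathcal J}h_j\mathbf E_j^\top\mathbf E_j$. Start Algorithm 1 for $(F_i)_{i\in\mathcal I}$ with prices $\pi_i=GD/d_i$.

**For** $t=1,\dots,KS$:

1. Set $a_t=2^{t/K}-2^{(t-1)/K}$. Compute $g_j$ for each $j$ whose block starts now.
2. Set $b^t=b-\sum_{j\in\mathcal J}\mathbf E_j^\top m_j(0)$.
3. Obtain the answer $(u^t,w^t)$ to the request $(a_t,\ \mathbf E\mathbf P^{-1}b^t,\ \mathbf E\mathbf P^{-1}\mathbf E^\top)$.
4. Set $z^t=\mathbf P^{-1}(b^t-\mathbf E^\top w^t)$.
5. Update the state of each $j$ whose block ends now.

**Output:** $\bar z=\sum_ta_tz^t/(2^S-1)$.

If $\mathcal I$ is empty, omit line 3 and the term $\mathbf E^\top w^t$.

---

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $G\ge D\ge\|z^*\|$ and that $\|F_i\|\le G$ on $B(2D)$ for all $i$. Then, for any partition,*
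$$\|\bar z-z^*\|^2\le\frac{72\,GDS}{2^S-1}.\tag{9}$$
*Algorithm 2 makes at most $144\,d_iS$ calls to each oracle $i\in\mathcal I$, and at most $128\,k_jS$ calls to each oracle $j\in\mathcal J$.*

The proof is in Appendix A.2.

**Overall complexity.** We place each term on its cheaper side by choosing $\mathcal I=\{i:d_i\le k_i\}$.

**Theorem 3.** *Under Assumptions 1 and 2, a deterministic method finds an $\varepsilon$-solution of (1) with, simultaneously,*
$$\mathcal O\Big(\min\Big\{d_x,\sqrt{\tfrac{L_p}{\mu_x}}\Big\}\log\tfrac\Lambda\varepsilon\Big)\ \text{ calls of }\nabla p,\qquad \mathcal O\Big(\min\Big\{d_y,\sqrt{\tfrac{L_q}{\mu_y}}\Big\}\log\tfrac\Lambda\varepsilon\Big)\ \text{ calls of }\nabla q,$$
$$\mathcal O\Big(\min\Big\{d_x+d_y,\tfrac{L_R}{\sqrt{\mu_x\mu_y}}\Big\}\log\tfrac\Lambda\varepsilon\Big)\ \text{ calls of }\nabla R.$$
*The total number of iterations of Algorithm 2 and passes of Algorithm 1 is $\mathcal O\big((d_x+d_y)\log\frac\Lambda\varepsilon\big)$.*

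The proof is in Appendix A.3.

**Remark 1.** A pass requires solving the explicit problem (5) and estimating, to constant accuracy, the means and covariances of explicit log-concave measures. Such estimates are a standard use of polynomial-time sampling (Lovász & Vempala, 2007). Exact moments make the method deterministic. Our theorems count oracle calls and passes, and we do not analyze bit complexity.

### 3.4 Lower Bounds

**Theorem 4.** *Let $\varepsilon\le1/8$. Suppose a deterministic method finds an $\varepsilon$-solution of every instance with given dimensions and constants. In the worst case it makes at least*
$$\lfloor\min\{d_x/3,\ k_p/4\}\rfloor\ \text{ calls of }\nabla p\qquad\text{and}\qquad\lfloor\min\{d_y/3,\ k_q/4\}\rfloor\ \text{ calls of }\nabla q.$$
*If $L_R\ge2\max\{\mu_x,\mu_y\}$, it also makes at least $\lfloor\min\{d_x/3,\ d_y/3,\ k_R/8\}\rfloor$ calls of $\nabla R$ in the worst case, even for bilinear $r$. Each bound holds when the other two oracles are free.*

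The proof is in Appendix A.4.

### 3.5 Nonsmooth, Bilinear and Federated Problems

**Nonsmooth terms.** The proof of Theorem 2 uses only monotonicity and boundedness of the operators in $\mathcal I$. It therefore applies unchanged when these terms are finite but nonsmooth, with subdifferentials in place of gradients. In particular, an arbitrary strongly convex-strongly concave coupling costs $\tilde{\mathcal O}(d_x+d_y)$ subgradients, while smooth $p$ and $q$ keep their accelerated rates.

**Bilinear coupling.** If $r$ is bilinear, then $\min\{d_x,d_y\}$ calls reveal it completely. Its cost becomes $\tilde{\mathcal O}(\min\{d_x,d_y,k_R\})$, so all three counts match Theorem 4 for every pair of dimensions.

**Personalized federated learning.** For a gossip matrix $\mathbf W$, consider, in the original variables,
$$\min_x\max_y\ \tfrac\lambda2\langle x,(\mathbf W\otimes\mathbf I)x\rangle+\sum_{i=1}^nf_i(x_i,y_i)-\tfrac\lambda2\langle y,(\mathbf W\otimes\mathbf I)y\rangle .$$
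Each $f_i$ is $\mu$-strongly convex-strongly concave, possibly nonsmooth, and has $m$ variables in total.

**Corollary 2.** *Suppose the nodes know $D$ and $G$ as in Theorem 2, and let $S\ge\log_2n$. The accuracy (9) can be reached with $\mathcal O\big(S\sqrt{1+\lambda\lambda_{\max}(\mathbf W)/\mu}\big)$ communication rounds and, on average over the nodes, $\mathcal O(mS)$ local oracle calls in the entire run.*

The proof is in Appendix A.3.

## 4 Discussion of the Results and Related Work

### 4.1 Dimension-Free Separation

Take $d_x=d_y=d$, $k_p=k_q=\sqrt d$ and $k_R\ge d^{3/2}$. Suppose a composite gradient costs as much as $\sqrt d$ coupling gradients. Every earlier bound in Table 1 then gives a total oracle cost of order at least $d^{3/2}$. Theorem 3 gives $\tilde{\mathcal O}(d)$.

The case $\mathcal I=\emptyset$ is not new. Podlipnova et al. (2026) proved it with $\log\frac1\varepsilon$ in place of $\log\frac\Lambda\varepsilon$, and with finer block constants for $R$. We give a proof because we need models that can run alongside Algorithm 1.

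These models use known ideas. Holding a model fixed over many iterations is gradient sliding (Lan, 2016), and (7) is an accelerated gradient step (Nesterov, 2018). Update (8) combines the correction of Tseng (2000), the partial conjugate of Kovalev & Gasnikov (2022), and the reparametrization of Kovalev & Borodich (2024). Podlipnova et al. also use an asymmetric step built on a partial conjugate.

### 4.2 Cutting-Plane Methods

The affine functions (4) are those defining the function of Fitzpatrick (1988). Cuts in a primal-dual space appear in projective splitting (Eckstein & Svaiter, 2009). Cuts near a sampled centroid are due to Bertsimas & Vempala (2004).

The closest method to Algorithm 1 is that of Dong et al. (2022). They keep one body per summand and cut at exponentially tilted centroids. This minimizes a sum of low-dimensional convex functions with $\tilde{\mathcal O}(\sum_id_i)$ calls. Their method solves one fixed minimization problem. Theorem 1 allows operators without a potential and an adaptive stream of subproblems, which is what lets it run inside an accelerated or distributed method.

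Soleymani et al. (2026) work in the opposite direction and use resolvents to generate cuts. Gladin et al. (2021) nest accelerated and cutting-plane loops, and their costs multiply.

### 4.3 What Remains Open

Our bound for a nonlinear $R$ matches Theorem 4, up to the logarithm, when $d_x\asymp d_y$ or $k_R=\mathcal O(\min\{d_x,d_y\})$. We do not determine its optimal value for very unequal dimensions.

For a small block $y$, Fomin & Gasnikov (2026) improve the nested factor $d_y\sqrt\kappa$ to $\sqrt{d_y\kappa}$, where $\kappa$ is the condition number in $x$. They split the oracle by partial gradient rather than by summand. Whether this gain is compatible with optimal counts for both $p$ and $q$ is left open.

## References

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4), 2004.

E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, and A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946, 2023.

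S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

J. Eckstein and B. F. Svaiter. General projective splitting methods for sums of maximal monotone operators. *SIAM Journal on Control and Optimization*, 48(2), 2009.

S. Fitzpatrick. Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, ANU*, 20, 1988.

I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.

D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.

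D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. arXiv:2205.05653, 2022.

G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159, 2016.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 2010.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.

A. Soleymani, G. Farina, and P. Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.

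P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38(2), 2000.

J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the saddle point problems. arXiv:1912.07481, 2019.

## A Missing Proofs

### A.1 Proof of Theorem 1

We use the following facts from Lovász & Vempala (2007, Section 5). Marginals of log-concave densities are log-concave. A real log-concave random variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies
$$\mathbb P(X\le0)\ge1/\mathrm e,\qquad \mathbb P(|X|>t)\le \mathrm e^{1-t}\quad(t\ge0).$$

**Lemma 1.** *Let $\nu$ have a log-concave density, with mean $\bar\theta$ and covariance $\Sigma$.*

*(a) Every closed halfspace that meets $\bar\theta+\Sigma^{1/2}B(\frac1{10})$ has measure greater than $1/4$.*

*(b) If $\ell$ is affine with standard deviation $\sigma$, and $0\le\eta\sigma\le1/40$, then $\log\mathbb E_\nu \mathrm e^{-\eta\ell}\le-\eta\ell(\bar\theta)+\eta^2\sigma^2$.*

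*Proof.* (a) The halfspace contains $\{X\le-\frac1{10}\}$ for a standardized affine function $X$. This event has probability at least $\frac1{\mathrm e}-\frac1{10}>\frac14$.

(b) The tail bound gives $\mathbb E|X|^k\le \mathrm e\,k!$. For $|\gamma|\le1/40$ it follows that
$$\mathbb E\mathrm e^{\gamma X}\le1+\frac{\gamma^2}2+\frac{\mathrm e|\gamma|^3}{1-|\gamma|}\le \mathrm e^{\gamma^2}.$$
Apply this to $X=(\ell-\ell(\bar\theta))/\sigma$ and $\gamma=-\eta\sigma$. The case $\sigma=0$ is trivial. ∎

Fix a reference pair. One exists, since we may take $u^*=0$. Put $\theta_i^*=(u_i^*,w_i^*,s_i^*)$, where $s_i^*=\langle u_i^*,w_i^*\rangle$.

**Step 1: a set that survives all cuts.** For $\delta\in(0,1]$ define
$$Z_i(\delta)=\big\{\|\xi-u_i^*\|\le\delta D,\ \ \|\omega-w_i^*\|\le\delta G,\ \ 3\delta GD\le s-s_i^*\le4\delta GD\big\}\subset C_i^0 .$$
We show by induction that $Z_i(\delta)\subset C_i$ at all times.

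If this holds before a pass, then $\nu_i$ has a density and the pass is well defined. Moreover $\mathcal E_i\subset C_i$. Otherwise a halfspace would meet $\mathcal E_i$ and miss $C_i$, contradicting Lemma 1(a). Hence $\|\hat\xi_i\|\le2D$ and $\|\hat\omega_i\|\le2G$, and a queried vector $g$ has norm at most $G$.

Monotonicity and (4) give $\ell_{\hat\xi_i,g}(\theta_i^*)\ge0$. Therefore, on $Z_i(\delta)$,
$$\ell_{\hat\xi_i,g}(\theta)\ge3\delta GD-G\cdot\delta D-2D\cdot\delta G=0 .$$
This completes the induction.

**Step 2: the potential decreases.** Define
$$U=\sum_i\pi_i\log\Big(\frac1{\operatorname{vol}C_i^0}\int_{C_i}\mathrm e^{-\psi_i(\theta)/\pi_i}\,d\theta\Big).$$
Initially $U=0$.

In a cut, $\ell_{\hat\xi_i,g}(\hat\theta_i)=e(\hat\theta_i)\le0$. By Lemma 1(a), at least a quarter of the mass of $\nu_i$ is removed. So $U$ decreases by at least $\pi_i\log\frac43\ge\pi_i/4$.

In a tilt, the vector $\hat\omega$ is feasible for the maximization in (5). By (4), the value of (5) is therefore at least $\sum_ie(\hat\theta_i)>0$. Let $\sigma_i>0$ be the standard deviation of $\ell_i$ under $\nu_i$. Since $(\hat\theta,w)$ is a saddle point,
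$$0<\sum_i\min_{\mathcal E_i}\ell_i\le\sum_i\Big(\ell_i(\bar\theta_i)-\frac{\sigma_i}{20}\Big).$$
The difference $\max_{\mathcal E_i}\ell_i-\min_{\mathcal E_i}\ell_i$ lies in $[\sigma_i/10,\sigma_i/5]$, so $\beta\sigma_i/\pi_i\le1/40$. By Lemma 1(b), the change in $U$ is
$$\sum_i\pi_i\log\mathbb E_{\nu_i}\mathrm e^{-\beta\ell_i/\pi_i}\le\sum_i\Big(-\beta\ell_i(\bar\theta_i)+\frac{\beta^2\sigma_i^2}{\pi_i}\Big)\le-\frac\beta{40}\sum_i\sigma_i .$$
If the tilt does not finish its request, then $\beta\sigma_i\ge\pi_i/80$ for some $i$. Let $J$ count these tilts. At all times,
$$U\le-\frac14\sum_i\pi_iN_i-\frac{\min_i\pi_i}{3200}J.\tag{10}$$

**Step 3: the potential is bounded below.** Let $A$ be the sum of all $\beta$ used so far. This is the coefficient of $s$ in each $\psi_i$. Choose $\delta_i=(1+AGD/(\pi_id_i))^{-1}$.

The set $Z_i(\delta_i)$ has relative volume $(\delta_i/2)^{2d_i}\delta_i/6\ge(\delta_i/6)^{3d_i}$ in $C_i^0$. The uniform average of $\psi_i$ over it is
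$$\psi_i(\theta_i^*)+3.5\,\delta_iAGD\le\psi_i(\theta_i^*)+3.5\,\pi_id_i .$$
Restrict each integral in $U$ to $Z_i(\delta_i)$ and apply Jensen's inequality. Since $3.5+3\log6<9$,
$$U\ge-\sum_i\psi_i(\theta_i^*)-\Gamma(A)=-\sum_{\text{tilts}}\beta\,\langle w-w^*,u(w)-u^*\rangle-\Gamma(A).\tag{11}$$

**Step 4: conclusion.** During one request, $w$ stays in a compact set and the weights $\beta$ sum to at most $a$. The right side of (11) thus stays bounded below. By (10), the request takes finitely many passes.

The function $w\mapsto\langle w-w^*,c-\mathbf Qw-u^*\rangle$ is concave, and the answer $w^t$ is the $\beta$-weighted average of the vectors used in request $t$. So the tilts of that request contribute at most $a_t\langle w^t-w^*,u^t-u^*\rangle$ to the sum in (11). Combining (10) and (11) gives (6). ∎

### A.2 Proof of Theorem 2

Fix $j\in\mathcal J$ and write $u^*=\mathbf E_jz^*$ and $h=h_j$. In both (7) and (8) we have $\tau h\le1/8$ and $\tau\le1/2$. For the model of the current block, define the convex quadratic
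$$X(u)=\langle m_j(u)-w_j^*,u-u^*\rangle+\tfrac14\|u-u^*\|^2 .$$

**Lemma 2.** *There is a nonnegative function $\Delta$ of the state of term $j$, initially at most $GD$, such that in every block*
$$\tau X(\hat u)\ge\Delta^+-(1-\tau)\Delta+\Big(\frac{\tau h}2+\frac\tau8\Big)\|u_c^+-u^*\|^2-\frac{\tau h}2\|u_c-u^*\|^2.\tag{12}$$

*Proof for a composite term $f\in\{p,q\}$.* Put $\varphi=\mathrm D_f(\cdot,u^*)$ and $\Delta=\varphi(u_f)$. Since $\nabla f(0)=0$, initially $\Delta\le\langle w_j^*,u^*\rangle\le GD$.

Let $u_g=(1-\tau)u_f+\tau u_c$. Then $u_f^+-u_g=\tau(\hat u-u_c)$ and $\nabla\varphi(u_g)=g_j-w_j^*$. Smoothness, followed by convexity and $\varphi(u^*)=0$, gives
$$\begin{aligned}\Delta^+&\le\varphi(u_g)+\langle\nabla\varphi(u_g),u_f^+-u_g\rangle+\tfrac{\tau h}2\|\hat u-u_c\|^2\\&\le(1-\tau)\Delta+\tau\langle g_j-w_j^*,\hat u-u^*\rangle+\tfrac{\tau h}2\|\hat u-u_c\|^2 .\end{aligned}$$
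Inequality (12) now follows from $u_c^+=\hat u$ and the identity
$$2\langle\hat u-u_c,\hat u-u^*\rangle=\|\hat u-u_c\|^2+\|\hat u-u^*\|^2-\|u_c-u^*\|^2 .$$

*Proof for the coupling.* Write $w_R^*=(g^*,v^*)$ and $\zeta^*=(x^*,v^*)$. Put $\Delta=\varphi(\zeta)$, where
$$\varphi(x,v)=\sup_y\{r(x,y)+\langle v,y-y^*\rangle\}-r(z^*)-\langle g^*,x-x^*\rangle .$$
This extended-valued function is jointly convex. Taking $y=y^*$ shows that $\varphi\ge0$.

If $v'=-\nabla_yr(x',y)$, then the supremum at $(x',v')$ is attained at $y$, and
$$\big(\nabla_xr(x',y)-g^*,\ y-y^*\big)\in\partial\varphi(x',v').\tag{13}$$
In particular $\varphi(\zeta^*)=0$. Applying (13) at the origin gives $\varphi(0)\le\langle w_R^*,z^*\rangle\le GD$.

By the definition of $\Phi$, relation (13) applies at $\zeta'=(1-\alpha)\zeta+\alpha(\hat x,\hat v)$, with subgradient $(\hat g-g^*,\hat y-y^*)$. Hence
$$(1-\alpha)\Delta\ge\varphi\big((1-\alpha)\zeta+\alpha\zeta^*\big)\ge\varphi(\zeta')-\alpha\langle\Phi(\hat u)-w_R^*,\hat u-u^*\rangle .$$
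Since $L_R\ge\mu_y$, we have $\tau\le1/k_R\le\alpha$. So $\zeta^+=(1-\frac\tau\alpha)\zeta+\frac\tau\alpha\zeta'$ is a convex combination, and
$$\Delta^+\le(1-\tau)\Delta+\tau\langle\Phi(\hat u)-w_R^*,\hat u-u^*\rangle.\tag{14}$$
This also shows that $\Delta$ stays finite.

Next, $r(x,y)=R_0(x/\sqrt{\mu_x},y/\sqrt{\mu_y})$ for a $2L_R$-smooth function $R_0$. By the choice of $\alpha$, within a block
$$\Phi(z)=\mu_x^{-1/2}\,(\nabla_xR_0,-\nabla_yR_0)\big(\text{const}+\mu_y^{-1/2}z\big)+\text{const}.$$
Thus $\Phi$ is $2k_R$-Lipschitz, and (8) gives $\|\hat u-u_c^+\|\le\frac12\|\hat u-u_c\|$.

Also by (8), $m_R(\hat u)=\Phi(\hat u)+h(u_c^+-u_c)$. The second summand satisfies
$$\begin{aligned}2\langle u_c^+-u_c,\hat u-u^*\rangle&=\|u_c^+-u^*\|^2-\|u_c-u^*\|^2+\|\hat u-u_c\|^2-\|\hat u-u_c^+\|^2\\&\ge\|u_c^+-u^*\|^2-\|u_c-u^*\|^2+3\|\hat u-u_c^+\|^2 .\end{aligned}$$
Finally, $h\ge1$ implies
$$\tfrac{3h}2\|\hat u-u_c^+\|^2+\tfrac14\|\hat u-u^*\|^2\ge\tfrac18\|u_c^+-u^*\|^2 .$$
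Together with (14), these inequalities give (12). ∎

**Proof of Theorem 2.** Define
$$V=\Delta+\frac{\tau h}{2(1-\tau)}\|u_c-u^*\|^2\ge0 .$$
Since $\frac{\tau h}{2(1-\tau)}\le\frac18$, the initial value of $V$ is at most $2GD$, and (12) implies $\tau X(\hat u)\ge V^+-(1-\tau)V$.

A block $t_0<t\le t_1$ has total weight $\tau2^{t_1/K}$, and $2^{t_0/K}=(1-\tau)2^{t_1/K}$. By convexity of $X$,
$$\sum_{t_0<t\le t_1}a_tX(\mathbf E_jz^t)\ge2^{t_1/K}V^+-2^{t_0/K}V .$$
Let $m_j^t$ be the model in force at iteration $t$. Summing over the blocks gives
$$\sum_ta_t\langle m_j^t(\mathbf E_jz^t)-w_j^*,\mathbf E_j(z^t-z^*)\rangle\ge-2GD-\frac14\sum_ta_t\|\mathbf E_j(z^t-z^*)\|^2.\tag{15}$$

Lines 2–4 of Algorithm 2 give $u^t=\mathbf Ez^t$ and
$$z^t+\sum_{j\in\mathcal J}\mathbf E_j^\top m_j^t(\mathbf E_jz^t)+\mathbf E^\top w^t=b .$$
Subtract (2), take the inner product with $a_t(z^t-z^*)$, and sum over $t$.

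For the terms in $\mathcal J$, use (15) and $\sum_j\|\mathbf E_jz\|^2\le2\|z\|^2$. For the terms in $\mathcal I$, use (6) with the reference pair $(\mathbf E_iz^*,w_i^*)_{i\in\mathcal I}$ and $A=2^S-1$. We obtain
$$\frac12\sum_ta_t\|z^t-z^*\|^2+\frac{GD}4\sum_{i\in\mathcal I}\frac{N_i}{d_i}+\frac{GD\,J}{3200\,d_R}\le GD\big(2|\mathcal J|+|\mathcal I|(9+3S\log2)\big)\le36\,GDS.\tag{16}$$
Convexity of the squared norm gives (9), and the second term gives $N_i\le144\,d_iS$. A term $j\in\mathcal J$ has $K_jS\le64k_jS$ blocks, with at most two calls in each. ∎

### A.3 Proofs of Theorem 3 and Corollary 2

**Theorem 3.** If $b=0$, then $z^*=0$. Otherwise set $D=\|b\|$ and $G=2\Lambda D$.

The inner product of (2) with $z^*$, together with monotonicity and $F_i(0)=0$, gives $\|z^*\|\le D$. Lipschitz continuity gives $\|F_i\|\le G$ on $B(2D)$. It also gives $D\le(1+2\Lambda)\|z^*\|\le3\Lambda\|z^*\|$. By (9),
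$$\|\bar z-z^*\|^2\le\frac{1296\,\Lambda^3S}{2^S-1}\,\|z^*\|^2 .$$
Hence some $S=\mathcal O(\log\frac\Lambda\varepsilon)$ yields an $\varepsilon$-solution. With $\mathcal I=\{i:d_i\le k_i\}$, Theorem 2 gives the three oracle bounds.

For this partition $K\le64d_R$, and (16) gives $J=\mathcal O(d_RS)$. The number of passes is at most $KS+J+\sum_{i\in\mathcal I}N_i=\mathcal O(d_RS)$. ∎

**Corollary 2.** Take $\mathcal J=\{p,q\}$ and $\mathcal I=\{R\}$, with $L_p=L_q=\mu+\lambda\lambda_{\max}(\mathbf W)$. The request matrix $\mathbf P^{-1}$ is diagonal. So each node can answer its part of a request with its own copy of Algorithm 1, at price $GD/(nm)$. Only the evaluations of $\nabla p$ and $\nabla q$ require communication.

Sum (6) over the nodes and drop the terms with $J$. The additive terms total
$$GD\big(9+3\log(1+n(2^S-1))\big)\le GD(9+6S\log2).$$
The derivation of (16) now gives
$$\frac12\sum_ta_t\|z^t-z^*\|^2+\frac{GD}{4nm}\sum_{i=1}^nN_i\le36\,GDS .$$
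This proves (9) and $\frac1n\sum_iN_i\le144\,mS$. The number of rounds is $\mathcal O(k_pS)$. ∎

### A.4 Proof of Theorem 4

We use the standard chains (Nesterov, 2018; Zhang et al., 2019) and a resisting oracle (Nemirovsky & Yudin, 1983), keeping track of the dimension.

Let $M\ge1$ be the claimed bound and put $n=2M$. Take orthonormal vectors $e_1,\dots,e_n\in\mathbb R^{d_x}$, with $e_1$ fixed in advance. For the bound on $\nabla R$, also take orthonormal $f_1,\dots,f_{n-1}\in\mathbb R^{d_y}$. In the rescaled variables, let $q=0$ and use
$$\begin{aligned}&\text{for }\nabla p:&&p(x)=\tfrac{n^2}2\sum_{j<n}\langle e_j-e_{j+1},x\rangle^2-\langle e_1,x\rangle,&&r=0;\\&\text{for }\nabla R:&&p(x)=-\langle e_1,x\rangle,&&r(x,y)=n\sum_{j<n}\langle e_j-e_{j+1},x\rangle\langle f_j,y\rangle .\end{aligned}$$
The first instance is admissible because $4n^2\le k_p^2$. In the second, $R$ has smoothness at most $\max\{\mu_x,\mu_y\}+2n\sqrt{\mu_x\mu_y}\le L_R$ in the original variables. The other two oracles depend only on $e_1$.

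In both cases $x^*=\sum_j\gamma_je_j$, where $\gamma$ minimizes
$$\tfrac12\|\gamma\|^2+\tfrac{n^2}2\sum_{j<n}(\gamma_j-\gamma_{j+1})^2-\gamma_1 .$$
The optimality conditions give $\gamma_j=C\cosh(\vartheta(n+\frac12-j))$, where $C>0$ and $2n^2(\cosh\vartheta-1)=1$. Since $0<\vartheta\le1/n$,
$$C\le\gamma_j\le C\cosh1,\qquad 0\le n(\gamma_j-\gamma_{j+1})\le C\sinh1 .$$
The numbers $n(\gamma_j-\gamma_{j+1})$ are the coordinates of $y^*$ in the second instance, and $y^*=0$ in the first. So $\|z^*\|^2<4nC^2$.

Suppose the method always makes fewer than $M$ calls to the oracle in question. Treat its output as a final query, and pad to exactly $M$ queries. After query $(x^t,y^t)$, choose $e_{t+1}$ orthogonal to $x^1,\dots,x^t$. In the second instance, also choose $f_t$ orthogonal to $y^1,\dots,y^t$. At the end, choose the remaining vectors orthogonal to all queries. Dimension $3M$ suffices for these choices.

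The reply to query $t$ involves only vectors already chosen, so all replies agree with the final instance. The output is orthogonal to $e_{M+1},\dots,e_{2M}$. Its squared error is therefore at least $nC^2/2>\|z^*\|^2/8$, a contradiction. The case of $\nabla q$ is symmetric. ∎

### A.5 Proof of Proposition 1

Put $k=d-1$. For signs $\sigma\in\{\pm1\}^{T\times k}$ and $(\xi,v)\in\mathbb R\times\mathbb R^k$, define
$$f_\sigma(\xi,v)=\max_{1\le t\le T,\ 1\le j\le k}\Big\{t\xi-\frac{t^2}2+\frac{\sigma_{tj}v_j}2\Big\}.$$
At the point $(t,-\sigma_t/(2k))$, all pieces with first index $t$ equal $\frac{t^2}2-\frac1{4k}$. All other pieces are at most $\frac{t^2}2-\frac12+\frac1{4k}$. Averaging the gradients of the former gives the subgradient $(t,\sigma_t/(2k))$. Hence
$$\operatorname{prox}_{f_\sigma}(2t,0)=\Big(t,-\frac{\sigma_t}{2k}\Big).$$

At a query, the oracle provisionally gives each undecided sign the value that maximizes its piece. It selects a maximal piece, fixes only that piece's sign, and returns its value and gradient. This reply is valid for every later choice of the other signs.

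After fewer than $Tk/2$ queries, some row $t$ has more than $k/2$ undecided signs. Flipping all of them moves the corresponding proximal point by more than $1/\sqrt{2k}$. For one of the two choices, the error exceeds $1/(2\sqrt{2k})>1/(3\sqrt d)$. ∎
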